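\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limit Law of the Aliases of Spin Random Fields on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the harmonic coefficients of a spin random field on the sphere are computed from finitely many samples, each is mixed with other coefficients, its aliases. Earlier work on spin fields lists the frequencies where aliases may occur and leaves their intensities as quadrature sums. We prove that, as the resolution grows, the squared intensities converge to an explicit measure on the rescaled frequency plane. The multipole and the spin may grow proportionally to the resolution. We assume that the harmonic is not resonant with the grid and does not concentrate at a pole or at a seam of the grid. The result covers Gauss--Jacobi, equiangular and HEALPix sampling. For fixed spin on Gauss--Legendre and equiangular grids we draw two consequences. First, we find the limiting intensity of every alias of a fixed coefficient, up to any fixed multiple of the resolution. Second, for power-law spectra and multipoles below a fixed fraction of the Nyquist frequency, we find the leading term of the aliasing bias of the $E$ and $B$ spectra, with its exact constant.
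\end{abstract}

\section{Introduction}

\subsection{Motivations}
Spin random fields model tensor-valued data on the sphere, such as the polarization of the cosmic microwave background and the shear of weak lensing \cite[Chapter 12]{MP}. In practice their harmonic coefficients $a_{\ell,m;s}$ are computed by a cubature rule, which returns
\begin{equation}\label{eq:alias}
\tilde a_{\ell,m;s}=\sum_{u\ge |s|}\sum_{|v|\le u}\tau_s(\ell,m;u,v)\,a_{u,v;s}.
\end{equation}
The array $\tau_s$ is the \emph{aliasing function}. Each nonzero term with $(u,v)\ne(\ell,m)$ gives an \emph{alias}, with location $(u,v)$ and intensity $|\tau_s(\ell,m;u,v)|$.

This formalism was developed for scalar fields by Li and North \cite{LN}, and extended to higher dimensions in \cite{DP}. Durastanti \cite{D} treated spin fields on Gauss--Jacobi and equiangular grids with $M$ longitudes. His main theorem \cite[Theorem 2]{D} confines the aliases to the lines $v\equiv m\pmod M$ and removes some locations by exactness and parity. Each remaining intensity is written as a quadrature sum of a product of Wigner functions. These sums are not evaluated, so the theorem does not say which of the infinitely many remaining locations matter. Non-separable grids such as HEALPix \cite{Gor} are outside its scope.

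The most precise quantitative results known to us are those of Durastanti and Mari \cite{DM}, for scalar fields. They bound the norms of needlet blocks of the aliasing function and compare Gauss--Legendre, equiangular and HEALPix sampling. For spectra $C_\ell\asymp\ell^{-\alpha}$ on sufficiently resolved Gauss--Legendre grids, they determine the bias of the needlet band power up to multiplicative constants. In cosmology, aliasing of spin-$2$ fields and the resulting mixing of $E$ and $B$ modes have been studied through finite-sum identities, approximations and simulations \cite{Bunn,HT}.

\subsection{Aim of the paper}
We determine where the intensity of the aliases lies, and how large it is, when the resolution $n$ tends to infinity.

Consider first the grids of \cite{D}, with about $n$ colatitudes and $M\sim\gamma n$ longitudes. Let $s$ be fixed, $\ell/n\to\lambda<1$ and $m/n\to\mu$. Let $\varrho$ be the limiting distribution of the colatitude under $|Y_{\ell,m;s}|^2$, which exists along subsequences and is explicit. Our main result, Theorem \ref{th:main}, then gives
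\begin{equation}\label{eq:sep}
\sum_{u,v}|\tau_s(\ell,m;u,v)|^2F\Big(\frac un,\frac vn\Big)\longrightarrow\sum_{j,r\in\Z}\int F\big(U_{j,r}(\vt),\mu+r\gamma\big)\,\varrho(\mathrm d\vt)
\end{equation}
for continuous $F$ of compact support, where
\begin{equation}\label{eq:U}
U_{j,r}(\vt)^2=\big(k(\vt)+2j\big)^2+\frac{(\mu+r\gamma)^2}{\sin^2\vt},\qquad k(\vt)=\Big(\lambda^2-\frac{\mu^2}{\sin^2\vt}\Big)_+^{1/2}.
\end{equation}
Under non-resonance and non-concentration assumptions, the theorem also allows larger $\lambda$, growing spin, and non-separable grids including HEALPix.

For fixed spin on Gauss--Legendre and equiangular grids we derive two consequences. Theorem \ref{th:strong} finds all the aliases with $u=O(n)$ of a fixed coefficient whose intensity does not tend to zero, and computes their limits. Theorem \ref{th:power} assumes $C_\ell\sim G\ell^{-\alpha}$ with $\alpha>2$, and $\lambda<\min(1,\gamma)$. It gives the exact leading constant of the mean square error of each coefficient, and of the bias of the $E$ and $B$ spectra. All three theorems are limit statements, and we do not give rates of convergence.

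Several ideas are borrowed. That sampling shifts a local wave vector by the dual lattice is classical, and Stefanov \cite{St} formulates it for semiclassical wave front sets on Euclidean lattices. Here we need masses as well as supports, on grids that are only locally regular and may degenerate at the poles. We obtain them by Dirichlet--Neumann bracketing \cite[XIII.15]{RS} and large sieve inequalities in the manner of \cite{Ga}. Theorem \ref{th:strong} is akin to Chawla's expression of Gauss quadrature errors through Fourier coefficients \cite{Ch}. The reduction of averages over $m$ to the spectrum of the sampling measure is the principle of the pseudo-$C_\ell$ method \cite{Hi}.

\subsection{Plan of the paper}
Section \ref{sec:back} recalls spin harmonics and spin fields. Section \ref{sec:samp} describes the sampling schemes. Section \ref{sec:main} states the results, Section \ref{sec:ex} works out an example, and Section \ref{sec:proofs} contains the proofs.

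\section{Background}\label{sec:back}

\subsection{Spin harmonics}
The facts in this subsection are standard; see \cite{Go,MP,VMK}. For integers $u\ge\max(|v|,|s|)$ write
\[
Y_{u,v;s}(\vt,\varphi)=(2\pi)^{-1/2}y_{u,v}(\vt)e^{iv\varphi},\qquad \mathrm d\varpi=\sin\vt\dd\vt .
\]
The function $y_{u,v}$, whose dependence on $s$ we suppress, is a real multiple of
\[
\Big(\sin\frac\vt2\Big)^{|v+s|}\Big(\cos\frac\vt2\Big)^{|v-s|}P^{(|v+s|,|v-s|)}_{u-\max(|v|,|s|)}(\cos\vt).
\]
For each $v$ these functions form an orthonormal basis of $L^2((0,\pi),\varpi)$, and
\begin{equation}\label{eq:ode}
y_{u,v}''+\cot\vt\,y_{u,v}'+\big(u(u+1)-W_v\big)y_{u,v}=0,\qquad W_v=\frac{v^2+s^2+2vs\cos\vt}{\sin^2\vt}.
\end{equation}
Note that $W_v\ge\max(v^2,s^2)$.

By the Clebsch--Gordan series, spins add under multiplication and degrees at most add. In particular, $Y_{u,v;s}\overline{Y_{\ell,m;s}}$ is a scalar spherical polynomial of degree at most $u+\ell$. Unitarity of the Wigner matrices gives
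\begin{equation}\label{eq:add}
\frac1{2\ell+1}\sum_m Y_{\ell,m;s}\overline{Y_{\ell,m;s'}}=\frac{\delta_{s,s'}}{4\pi}\qquad(|s|,|s'|\le\ell).
\end{equation}
We also have $\overline{Y_{u,v;s}}=(-1)^{v+s}Y_{u,-v;-s}$. The spin raising and lowering operators obey the Leibniz rule and satisfy
\begin{equation}\label{eq:eth}
\begin{aligned}
\eth Y_{u,v;s}&=\sqrt{(u-s)(u+s+1)}\;Y_{u,v;s+1},\\
-\bar\eth Y_{u,v;s}&=\sqrt{(u+s)(u-s+1)}\;Y_{u,v;s-1}.
\end{aligned}
\end{equation}
From now on $s\ge0$.

\subsection{The distribution of a harmonic in colatitude}
Let $\varrho_{\ell,m;s}$ be the probability measure $y_{\ell,m}^2\,\varpi$ on $[0,\pi]$. The next lemma is a form of the classical arcsine law for orthogonal polynomials (compare \cite{Ne}).

\begin{lemma}\label{lem:arc}
Suppose that $\ell\to\infty$, $m/\ell\to x$ and $s/\ell\to x'$. Then $\varrho_{\ell,m;s}$ converges weakly to the law of the angle $\vt\in[0,\pi]$ defined by
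\[
\cos\vt=-xx'+\sqrt{(1-x^2)(1-x'^2)}\,\cos\psi,\qquad\psi\text{ uniform on }[0,2\pi].
\]
\end{lemma}

\subsection{Spin random fields}
Let $T_s=\sum a_{\ell,m;s}Y_{\ell,m;s}$ and $T_{-s}=(-1)^s\overline{T_s}$. The $E$ and $B$ coefficients are defined by
\[
a_{\ell,m;\pm s}=a_{\ell,m;E}\pm i\,a_{\ell,m;B}.
\]
As in \cite{D}, we assume that all the $a_{\ell,m;E}$ and $a_{\ell,m;B}$ are centered and pairwise uncorrelated, with variances $C_{\ell,E}$ and $C_{\ell,B}$. We put $C_\ell=C_{\ell,E}+C_{\ell,B}$ and assume $\sum\ell\,C_\ell<\infty$. The expansion of $T_s$ then converges in mean square at every point, and so does \eqref{eq:alias}.

\section{Spherical sampling methods}\label{sec:samp}

\subsection{Regular ring schemes}
We consider a sequence of schemes indexed by a real parameter $n\to\infty$. Each scheme has rings at colatitudes $0<\vt_1<\dots<\vt_N<\pi$, with weights $w_p>0$. Ring $p$ carries the $M_p$ nodes
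\[
x_{p,q}=(\vt_p,\ \varphi_p+2\pi q/M_p),\qquad 0\le q<M_p .
\]
The cubature rule and the aliased coefficients are
\[
\mathcal Q(g)=\sum_{p,q}\frac{2\pi w_p}{M_p}\,g(x_{p,q}),\qquad \tilde a_{\ell,m;\pm s}=\mathcal Q\big(T_{\pm s}\overline{Y_{\ell,m;\pm s}}\big).
\]

\begin{condition}[Regular ring sampling]\label{cond}
Put $\vt_0=0$ and $\vt_{N+1}=\pi$.

(a) There is a constant $C_0$ such that $C_0^{-1}\le n(\vt_{p+1}-\vt_p)\le C_0$ for $0\le p\le N$. Moreover $nw_p\le C_0\sin\vt_p$ and $n\sin\vt_p\le C_0M_p$ for $1\le p\le N$.

(b) Finitely many fixed points, the \emph{seams}, cut $(0,\pi)$ into open intervals, the \emph{zones}. On each zone there are positive continuous functions $b$ and $\gamma$ such that, uniformly for $\vt_p$ in compact subsets of the zone,
\[
n(\vt_{p+1}-\vt_p)=\frac{2\pi}{b(\vt_p)}+o(1),\quad nw_p=\frac{2\pi\sin\vt_p}{b(\vt_p)}+o(1),\quad \frac{M_p}n=\gamma(\vt_p)+o(1).
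\]

(c) Each zone is of one of two types. In a \emph{periodic} zone all $M_p$ have a common value $M$, and $M(\varphi_{p+1}-\varphi_p)\equiv2\pi\zeta\pmod{2\pi}$ for a constant $\zeta$. In a \emph{graded} zone the $M_p$ are pairwise distinct.
\end{condition}

\subsection{Gauss--Jacobi and equiangular sampling}
In both schemes $\varphi_p=0$ and $M_p=M$, and we assume throughout that $M/n\to\gamma\in(0,\infty)$.

For the \emph{Gauss--Jacobi} scheme fix $\alpha_1,\alpha_2>-1$ and put $n=N+(\alpha_1+\alpha_2+1)/2$. The $\cos\vt_p$ are the zeros of $P_N^{(\alpha_1,\alpha_2)}$. The weight $w_p$ is the Christoffel number divided by $(1-\cos\vt_p)^{\alpha_1}(1+\cos\vt_p)^{\alpha_2}$. The case $\alpha_1=\alpha_2=0$ is the \emph{Gauss--Legendre} scheme. It is classical (\cite[\S8.9 and \S15.3]{Sz}, \cite{Ne}) that all gaps are of exact order $1/n$, that $w_p\asymp n^{-1}\sin\vt_p$, and that
\begin{equation}\label{eq:nodes}
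n\vt_p=(p+c)\pi+o(1),\qquad nw_p=\pi\sin\vt_p+o(1)
\end{equation}
locally uniformly in $(0,\pi)$, with $c=\alpha_1/2-1/4$.

For the \emph{equiangular} scheme \cite{DH}, $n$ is even and
\[
\vt_p=\frac{p\pi}n,\qquad w_p=\frac4n\sin\vt_p\sum_{j=1}^{n/2}\frac{\sin((2j-1)\vt_p)}{2j-1},\qquad 1\le p\le n-1 .
\]
The sum is a Fourier partial sum of the square wave. It is positive and bounded on $(0,\pi)$, and tends to $\pi/4$ locally uniformly. Hence \eqref{eq:nodes} holds with $c=0$.

Both schemes thus satisfy Condition \ref{cond}, with one periodic zone, $b\equiv2$ and $\zeta=0$. The Gauss--Legendre and equiangular colatitude rules integrate polynomials in $\cos\vt$ exactly against $\varpi$, up to degrees $2N-1$ and $n-1$ respectively. Up to the normalization of the weights, they are the rules tabulated in \cite[Table 1]{D}, for $N=4$ and $n=8$ in our notation.

\subsection{HEALPix sampling}
Take $n=N_{\rm side}$ and equal pixel weights, so that $w_p=M_p/(6n^2)$; see \cite{Gor}. For $p\le n$ one has $\cos\vt_p=1-p^2/(3n^2)$ and $M_p=4p$. For $n\le p\le3n$ one has $\cos\vt_p=4/3-2p/(3n)$ and $M_p=4n$, and consecutive rings are shifted by half a step. The southern cap mirrors the northern one.

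Differentiating in $p$ shows that Condition \ref{cond} holds, with seams at $\cos\vt=\pm2/3$. The belt is periodic and the caps are graded, with
\begin{align*}
&b=3\pi\sin\vt,\quad\gamma=4,\quad\zeta=\tfrac12&&\text{in the belt},\\
&b=\pi\sqrt6\cos(\vt/2),\quad\gamma=4\sqrt6\sin(\vt/2)&&\text{in the northern cap}.
\end{align*}

\section{Measuring the aliases}\label{sec:main}

\subsection{The aliasing function of a ring scheme}
Let $\chi_p(d)=e^{id\varphi_p}$ if $M_p$ divides $d$, and $\chi_p(d)=0$ otherwise. Summing over each ring gives
\begin{equation}\label{eq:tau}
\tau_s(\ell,m;u,v)=\mathcal Q\big(Y_{u,v;s}\overline{Y_{\ell,m;s}}\big)=\sum_pw_p\,\chi_p(v-m)\,y_{\ell,m}(\vt_p)\,y_{u,v}(\vt_p).
\end{equation}
For separable schemes, these are the sums appearing in \cite[Theorem 2]{D}.

\subsection{The law of the aliases}
Let $\ell,m,s$ depend on $n$, and suppose that
\begin{equation}\label{eq:regime}
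(\ell,m,s)/n\to(\lambda,\mu,\sigma)\in\R^3,\qquad \varrho_{\ell,m;s}\to\varrho\ \text{ weakly}.
\end{equation}
If $\ell=O(n)$, every subsequence has a further subsequence satisfying \eqref{eq:regime}. The limit $\varrho$ is either the measure of a fixed harmonic or the one in Lemma \ref{lem:arc}. Define
\[
V(\nu,\vt)=\frac{\nu^2+\sigma^2+2\nu\sigma\cos\vt}{\sin^2\vt},\quad k(\vt)=\big(\lambda^2-V(\mu,\vt)\big)_+^{1/2},\quad \nu_r(\vt)=\mu+r\gamma(\vt).
\]
For $r\in\Z$ and $\vt$ in a zone, define a measure on $\R$ by
\[
\Gamma_{r,\vt}=\begin{cases}\displaystyle\frac12\sum_\pm\sum_{j\in\Z}\delta_{\pm k(\vt)+b(\vt)(j+r\zeta)}&\text{if the zone is periodic or }r=0,\\[3ex]
\mathrm d\xi/b(\vt)&\text{if the zone is graded and }r\ne0,\end{cases}
\]
where $r\zeta$ means $0$ when $r=0$.

\begin{theorem}\label{th:main}
Assume Condition \ref{cond} and \eqref{eq:regime}. Suppose that $\varrho$ gives no mass to the poles, to the seams, or to the resonant set $\{\vt:2k(\vt)/b(\vt)\in\{1,2,\dots\}\}$. Then $\tau_s(\ell,m;\ell,m)\to1$, and
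\begin{multline}\label{eq:law}
\lim_{n\to\infty}\sum_{u,v}|\tau_s(\ell,m;u,v)|^2F\Big(\frac un,\frac vn\Big)\\
=\sum_{r\in\Z}\iint F\Big(\sqrt{\xi^2+V(\nu_r(\vt),\vt)},\ \nu_r(\vt)\Big)\,\Gamma_{r,\vt}(\mathrm d\xi)\,\varrho(\mathrm d\vt)
\end{multline}
for every continuous $F$ on $[0,\infty)\times\R$ such that $|F(t,\nu)|\le C(1+t)^{-\alpha}$ for some $\alpha>2$.
\end{theorem}

We write $\Lambda$ for the measure defined by the right side of \eqref{eq:law}. For Gauss--Jacobi and equiangular sampling with $\sigma=0$, formula \eqref{eq:law} reduces to \eqref{eq:sep}.

\begin{remark}[The assumptions for fixed spin]\label{rem:hyp}
Let $s$ be fixed. By Lemma \ref{lem:arc}, either $\varrho$ has a density, or $\varrho=\delta_{\pi/2}$ and $k\equiv0$. Where $k>0$, the function $k^2\sin^2\vt$ is a quadratic polynomial in $\cos\vt$.

On HEALPix, $b^2\sin^2\vt$ has degree $3$ or $4$ in $\cos\vt$. The resonant set is therefore finite, and the assumptions on $\varrho$ always hold.

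On Gauss--Jacobi and equiangular grids, they fail only when $\mu=0$ and $\lambda$ is a positive integer. The non-resonance assumption cannot be dropped. For Gauss--Legendre sampling with $\ell=N$ and $m=s=0$, the harmonic vanishes at every node, so the whole row of $\tau_0$ is zero.
\end{remark}

\begin{remark}[Comparison with the known locations]
In the setting of \eqref{eq:sep}, put $k_0=\sqrt{\lambda^2-\mu^2}$. Since $U_{j,0}^2=\lambda^2+4j^2+4jk$, the aliases with $v=m$ concentrate on the bands
\[
\big|(u/n)^2-\lambda^2-4j^2\big|\le4jk_0,\qquad j=1,2,\dots,
\]
and each band carries total squared intensity $2$. The aliases listed in \cite{D} with $v=m$ and $u/n$ in a compact set disjoint from these bands have total squared intensity $o(1)$.

The law is the same for Gauss--Legendre and equiangular grids with equal $n$ and $M$, although their degrees of exactness in colatitude differ by a factor of two. This is a quantitative counterpart of an effect explained by Trefethen \cite{Tr} and observed on the sphere in \cite{HU}.
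\end{remark}

For a fixed coefficient, the atoms of $\Lambda$ can be resolved into single aliases.

\begin{theorem}\label{th:strong}
Fix $\ell,m,s$. Use equiangular sampling, or Gauss--Jacobi sampling with $\alpha_1+\alpha_2\in\Z$, and let $c$ be as in \eqref{eq:nodes}. For integers $j\ge1$ and $d$, put
\[
A_j(d)=\sqrt{\frac2\pi}\int_0^\pi\sqrt{\sin\vt}\;y_{\ell,m}(\vt)\cos\Big(\big(d+\tfrac12\big)\vt+2\pi jc-\frac\pi2|m+s|-\frac\pi4\Big)\dd\vt .
\]
Then
\[
|\tau_s(\ell,m;2jn+d,m)|\to|A_j(d)|,\qquad\sum_{d\in\Z}A_j(d)^2=2 .
\]
Moreover, let $(u_n,v_n)\neq(\ell,m)$ with $u_n=O(n)$. If $v_n\ne m$, or if $|u_n-2jn|\to\infty$ for every $j\ge1$, then $\tau_s(\ell,m;u_n,v_n)\to0$.
\end{theorem}

\subsection{The aliased angular power spectra}
Define the aliased $E$ and $B$ coefficients by $\tilde a_{\ell,m;\pm s}=\tilde a_{\ell,m;E}\pm i\,\tilde a_{\ell,m;B}$. Put $\tilde C_{\ell,E}=(2\ell+1)^{-1}\sum_m\Ex|\tilde a_{\ell,m;E}|^2$, and likewise for $B$. Below, $\sum'$ runs over $(j,r)\in\Z^2\setminus\{(0,0)\}$, and
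\[
\beta_{j,r}(\vt)=\big(4j^2+r^2\gamma^2/\sin^2\vt\big)^{1/2}.
\]

\begin{theorem}\label{th:power}
Fix $s$, and use Gauss--Legendre or equiangular sampling. Suppose that $u^\alpha C_{u,E}\to G_E$ and $u^\alpha C_{u,B}\to G_B$ as $u\to\infty$, where $\alpha>2$ and $0\le G_E,G_B<\infty$. Put $G=G_E+G_B$, and let $\ell/n\to\lambda<\min(1,\gamma)$.

\textup{(a)} If \eqref{eq:regime} holds, then with $U_{j,r}$ as in \eqref{eq:U},
\[
n^\alpha\,\Ex|\tilde a_{\ell,m;s}-a_{\ell,m;s}|^2\to G\,{\sum}'\int U_{j,r}^{-\alpha}\dd\varrho .
\]

\textup{(b)} With $Z=\lambda+\beta_{j,r}(\vt)e^{i\psi}$,
\[
n^\alpha(\tilde C_{\ell,B}-C_{\ell,B})\to\frac1{4\pi}{\sum}'\int_0^\pi\!\!\int_0^{2\pi}\frac{G_B\cos^2(s\arg Z)+G_E\sin^2(s\arg Z)}{|Z|^\alpha}\dd\psi\,\sin\vt\dd\vt .
\]
The same holds with $E$ and $B$ exchanged.
\end{theorem}

\begin{remark}[Equal splitting between $E$ and $B$]
If $s\ge1$ and $\ell=o(n)$, both limits in (b) equal
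\[
\frac{G}4\int_0^\pi{\sum}'\Big(4j^2+\frac{r^2\gamma^2}{\sin^2\vt}\Big)^{-\alpha/2}\sin\vt\dd\vt .
\]
To leading order, the bias at these multipoles depends on neither $\ell$ nor $s$. For a pure $E$ field, half of it appears as spurious $B$ power.
\end{remark}

The proof of Theorem \ref{th:power} uses exactness of the cubature up to a degree proportional to $n$. We therefore do not claim it for HEALPix or for general Jacobi parameters.

\section{A practical example}\label{sec:ex}
We revisit the coefficient $a_{2,0;2}$ considered in \cite[Section 5]{D}. Here $y_{2,0}=\pm\frac{\sqrt{15}}4\sin^2\vt$. The numbers $A_j(d)$ follow from the beta integral
\[
\int_0^\pi\sin^{a}\vt\;e^{i\omega\vt}\dd\vt=\frac{\pi e^{i\pi\omega/2}\,\Gamma(a+1)}{2^a\,\Gamma(1+\frac{a+\omega}2)\,\Gamma(1+\frac{a-\omega}2)}
\]
with $a=5/2$. For $j=1$, the nonzero limiting intensities are $\frac{\sqrt{15\pi}}{16}\big|\binom{5/2}{q}\big|$, $q\ge0$. They occur at $v=0$ and at the following multipoles.
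\begin{center}
\begin{tabular}{lccccc}
\hline
$q$&0&1&2&3&4\\ \hline
$u$, Gauss--Legendre&$2N-2$&$2N$&$2N+2$&$2N+4$&$2N+6$\\
$u$, equiangular&$2n+2$&$2n$&$2n-2$&$2n-4$&$2n-6$\\
Limiting intensity&0.429&1.073&0.804&0.134&0.017\\ \hline
\end{tabular}
\end{center}
The two schemes give the same intensities in opposite order. The strongest alias enters \eqref{eq:alias} with a larger weight than the coefficient itself.

On the line $v=M$, each intensity with $u=O(n)$ tends to zero, but their total does not. For $\gamma\le t<\sqrt{\gamma^2+4}$, only $j=0$ contributes to \eqref{eq:sep} on this line. With $x=\sqrt{1-\gamma^2/t^2}$ we get
\[
\sum_{u\le tn}|\tau_2(2,0;u,M)|^2\to\varrho\{\sin\vt\ge\gamma/t\}=\frac{15x-10x^3+3x^5}8 .
\]

On HEALPix, the only atom of $\Lambda$ is the unit mass at the origin, which belongs to the coefficient itself. Hence the largest intensity of an alias with $u\le Rn$ tends to zero, for every fixed $R$.

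\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:arc}]
By the Jacobi recurrence, multiplication by $\cos\vt$ is tridiagonal in the basis $(y_{u,m})_u$. The diagonal entry at $u$ and, up to sign, the entry linking $u-1$ to $u$ are
\[
-\frac{ms}{u(u+1)}\qquad\text{and}\qquad\frac{\sqrt{(u^2-m^2)(u^2-s^2)}}{u\sqrt{4u^2-1}} .
\]
Each moment of $\cos\vt$ under $\varrho_{\ell,m;s}$ is a sum over closed paths of fixed length starting at $\ell$. Along these paths the entries tend to $-xx'$ and $\frac12\sqrt{(1-x^2)(1-x'^2)}$. If some paths are cut off by the constraint $u\ge\max(|m|,s)$ infinitely often, the second limit is zero and those paths do not matter. So the moments converge to those of the constant tridiagonal matrix on $\Z$, which are the moments of the stated law.
\end{proof}

Assume Condition \ref{cond}. Write $y=y_{\ell,m}$, $\tau(u,v)=\tau_s(\ell,m;u,v)$ and
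\[
\varrho_n=y^2\,\varpi,\qquad\eps_n=(y^2+n^{-2}y'^2)\,\varpi .
\]
Integrating \eqref{eq:ode} by parts gives
\begin{equation}\label{eq:energy}
\int(y'^2+W_my^2)\dd\varpi=\ell(\ell+1).
\end{equation}
Thus $\eps_n$ has bounded mass when $\ell=O(n)$, uniformly in $m$ and $s$. The \emph{cell} of ring $p$ is $I_p=[\frac12(\vt_{p-1}+\vt_p),\frac12(\vt_p+\vt_{p+1})]$. For $K\subset[0,\pi]$, let $\tau^K$ be the part of the sum \eqref{eq:tau} with $\vt_p\in K$.

\begin{lemma}\label{lem:sieve}
For $z\ge1$, $R\ge1$ and $g\in H^1(I_p)$,
\begin{gather}
w_p|g(\vt_p)|^2\le\frac Cz\int_{I_p}\big(z^2|g|^2+n^{-2}|g'|^2\big)\dd\varpi,\label{eq:cell}\\
\sum_{u\le Rn}\sum_v|\tau^K(u,v)|^2\le CR^2\sum_{\vt_p\in K}\eps_n(I_p),\label{eq:sieve}
\end{gather}
where $C$ depends only on $C_0$. Moreover, assume \eqref{eq:regime}. If $K'$ is closed and $K'_n$ is its neighbourhood of radius $o(1)$, then
\begin{equation}\label{eq:cacc}
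\limsup\eps_n(K_n')\le(1+2\lambda^2)\,\varrho(K').
\end{equation}
\end{lemma}

\begin{proof}
By Condition \ref{cond}(a), $|I_p|\asymp1/n$ and $\sin\vt\asymp\sin\vt_p$ on $I_p$. So \eqref{eq:cell} follows from
\[
|g(\vt_p)|^2\le\frac1{|I_p|}\int_{I_p}|g|^2+2\int_{I_p}|gg'|,\qquad\frac{2|gg'|}n\le z|g|^2+\frac{|g'|^2}{zn^2}.
\]

A spherical cap of radius $1/n$ meets $O(1)$ rings. It contains at most $1+CM_p/(n\sin\vt_p)$ nodes of ring $p$, so its total cubature weight is $O(n^{-2})$. Put $U=Rn$. By \cite{NPW}, there is a kernel $\Psi(x,x')$ that reproduces spherical polynomials of degree at most $2U$ and satisfies $|\Psi(x,x')|\le CU^2(1+U\operatorname{dist}(x,x'))^{-3}$. Summing over annuli of width $1/n$ gives $\mathcal Q(|\Psi(\cdot,x')|)\le CR^2$.

Let $g=\sum_{u\le U}\sum_vc_{u,v}Y_{u,v;s}$. Then $|g|^2$ is reproduced by $\Psi$, so $\mathcal Q(|g|^2)\le CR^2\sum|c_{u,v}|^2$. By Cauchy--Schwarz,
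\[
\Big|\sum c_{u,v}\tau^K(u,v)\Big|^2\le\mathcal Q(|g|^2)\sum_{\vt_p\in K}w_p\,y(\vt_p)^2 .
\]
Duality and \eqref{eq:cell} with $z=1$ give \eqref{eq:sieve}.

Finally, let $\eta$ be smooth, with $0\le\eta\le1$ and $\eta=1$ near $K'$. Multiply \eqref{eq:ode} by $\eta^2y$ and integrate by parts. Since $W_m\ge0$ and $|2\eta\eta'yy'|\le\frac12\eta^2y'^2+2\eta'^2y^2$, we obtain
\[
\int\eta^2y'^2\dd\varpi\le2\ell(\ell+1)\int\eta^2\dd\varrho_n+4\|\eta'\|_\infty^2 .
\]
Divide by $n^2$, let $n\to\infty$, and let $\eta$ decrease to the indicator of $K'$. This proves \eqref{eq:cacc}.
\end{proof}

We next solve a model problem with constant coefficients. Let $b>0$, $\kappa\ge1$ and $L\in\mathbb N$. Put $\Delta=2\pi/b$, $X=L\Delta$ and $x_p=(p-\frac12)\Delta$ for $1\le p\le L$. For $c\in\mathbb C^L$ define
\[
\mathfrak s^{\rm N}(c)=\sup_{g\in H^1(0,X)}\Big\{2\operatorname{Re}\sum_pc_pg(x_p)-\int_0^X(|g'|^2+\kappa^2|g|^2)\Big\}.
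\]
Define $\mathfrak s^{\rm D}(c)$ in the same way with $H^1_0(0,X)$. Let $e_p$ be the unit vectors of $\mathbb C^L$.

\begin{lemma}\label{lem:model}
Let $h(x)=A\cos(kx+\phi)$ be real, where either $k=\phi=0$ or $2k/b\notin\Z$. Write $\|h\|^2=\int_0^Xh^2$. For $*\in\{\mathrm D,\mathrm N\}$ and $\eta\in\R$,
\begin{align}
\Delta\sum_ph(x_p)^2&=\|h\|^2+O(A^2),\label{eq:m1}\\
\mathfrak s^*\Big(\sum_p\Delta h(x_p)e^{i\eta x_p}e_p\Big)&=\frac{\|h\|^2}2\sum_\pm\sum_{j\in\Z}\frac1{(\eta\pm k+bj)^2+\kappa^2}+O(A^2),\label{eq:m2}\\
\sum_p\mathfrak s^*\big(\Delta h(x_p)e_p\big)&=\frac{\|h\|^2}b\int_\R\frac{\mathrm d\xi}{\xi^2+\kappa^2}+O(A^2).\label{eq:m3}
\end{align}
The constants do not depend on $L,\kappa,\eta,\phi$. In each of the two cases they are locally uniform in $(b,k)$.
\end{lemma}

\begin{proof}
We have $\mathfrak s^*(c)=\sum_{p,p'}c_p\overline{c_{p'}}\,\mathcal G^*(x_p,x_{p'})$, with the Green function
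\[
\mathcal G^*(x,x')=\frac{e^{-\kappa|x-x'|}+e^{-\kappa(2X-|x-x'|)}\pm e^{-\kappa(x+x')}\pm e^{-\kappa(2X-x-x')}}{2\kappa(1-e^{-2\kappa X})},
\]
where the upper signs correspond to $\mathrm N$. It differs from $e^{-\kappa|x-x'|}/(2\kappa)$ by $O(e^{-(x+x')}+e^{-(2X-x-x')})$. The sum of this error over all pairs of nodes is bounded. So in \eqref{eq:m2} and \eqref{eq:m3} we may replace $\mathcal G^*$ by $e^{-\kappa|x-x'|}/(2\kappa)$, at a cost $O(A^2)$.

For every integer $d$, summing over the $p$ with $1\le p,\,p+d\le L$,
\begin{equation}\label{eq:lag}
\Delta\sum_ph(x_p)h(x_{p+d})=\cos(k\Delta d)\,\|h\|^2+O\big((1+|d|)A^2\big).
\end{equation}
This is clear if $k=0$. Otherwise, write each product as $\frac12A^2[\cos(k\Delta d)+\cos(2kx_p+k\Delta d+2\phi)]$. The second cosines have a sum bounded by $1/|\sin k\Delta|<\infty$, and $\|h\|^2=\frac12A^2X+O(A^2)$. This proves \eqref{eq:lag}.

Taking $d=0$ gives \eqref{eq:m1}. It also gives \eqref{eq:m3}, because $\Delta/(2\kappa)=\pi/(b\kappa)$. For \eqref{eq:m2}, multiply \eqref{eq:lag} by $\Delta e^{i\eta\Delta d-\kappa\Delta|d|}/(2\kappa)$, sum over $d$, and use the Poisson formula
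\[
\frac\Delta{2\kappa}\sum_{d\in\Z}e^{i\omega\Delta d-\kappa\Delta|d|}=\sum_{j\in\Z}\frac1{(\omega+bj)^2+\kappa^2}.\qedhere
\]
\end{proof}

\subsection{The law of the aliases}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\ell\ge\max(|m|,s)$, there are two cases.

In the \emph{flat case}, $\lambda=\max(|\mu|,\sigma)$. Then $k\equiv0$, and \eqref{eq:energy} with $W_m\ge\max(m^2,s^2)$ gives $n^{-2}\int y'^2\dd\varpi\to0$. Let $\mathcal O$ be the union of the zones.

In the \emph{oscillatory case}, $\lambda>\max(|\mu|,\sigma)$. Lemma \ref{lem:arc} applies with $x=\mu/\lambda$ and $x'=\sigma/\lambda$. In its notation,
\[
k^2\sin^2\vt=\lambda^2(1-x^2)(1-x'^2)\sin^2\psi,
\]
so $k>0$ almost everywhere for $\varrho$. Let $\mathcal O$ be the set of points of the zones where $2k/b\notin\Z$.

In both cases $\mathcal O$ is open and $\varrho(\mathcal O)=1$. Fix a finite union $K\subset\mathcal O$ of disjoint compact intervals whose endpoints are not atoms of $\varrho$. Fix also a nonnegative $f\in C_c(\R)$ and a number $z\ge1$. With $t_u=\sqrt{u(u+1)}/n$, put
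\[
S_v=\sum_u\frac{|\tau^K(u,v)|^2}{z^2+t_u^2},\qquad S=\sum_vf(v/n)S_v,
\]
\[
\Phi(\vt)=\sum_rf(\nu_r(\vt))\int\frac{\Gamma_{r,\vt}(\mathrm d\xi)}{z^2+\xi^2+V(\nu_r(\vt),\vt)} .
\]
On $K$ we have $M_p\ge n/C$. So if $\vt_p\in K$ and $f(v/n)\chi_p(v-m)\ne0$, then $v=m+rM_p$ with $|r|\le r_0$, where $r_0$ does not depend on $n$. We take $r_0$ so large that only $|r|\le r_0$ contribute to $\Phi$ on $K$. In particular, $\Phi$ is continuous on $K$. The first three steps prove that
\begin{equation}\label{eq:goal}
S\to\int_K\Phi\dd\varrho,\qquad\tau^K(\ell,m)\to\varrho(K).
\end{equation}

\emph{Step 1: a variational formula.} For an interval $J$ put
\begin{align*}
\mathcal E_{v,J}(g)&=\int_J\big(n^{-2}|g'|^2+(z^2+n^{-2}W_v)|g|^2\big)\dd\varpi,\\
\mathcal L_{v,J}(g)&=\sum_{\vt_p\in K\cap J}w_p\,\chi_p(v-m)\,y(\vt_p)\,g(\vt_p).
\end{align*}
We omit $J$ when $J=(0,\pi)$. For a finite sum $g=\sum_uc_uy_{u,v}$, equation \eqref{eq:ode} gives $\mathcal E_v(g)=\sum(z^2+t_u^2)|c_u|^2$, while $\mathcal L_v(g)=\sum c_u\tau^K(u,v)$. Hence
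\begin{equation}\label{eq:var}
S_v=\sup_g\{2\operatorname{Re}\mathcal L_v(g)-\mathcal E_v(g)\},
\end{equation}
the supremum being over such finite sums.

Any $g\in H^1$ with compact support in $(0,\pi)$ is also admissible in \eqref{eq:var}. Indeed, by \eqref{eq:ode} the partial sums of its expansion are its $\mathcal E_v$-orthogonal projections. They have energy at most $\mathcal E_v(g)$, are Cauchy for $\mathcal E_v$, and converge to $g$ in $L^2(\varpi)$. So they converge to $g$ in $H^1_{\rm loc}(0,\pi)$, and hence at every $\vt_p$.

Cauchy--Schwarz and \eqref{eq:cell} give $S_v\le Cz^{-1}\sum_{\vt_p\in K}|\chi_p(v-m)|\,w_p\,y(\vt_p)^2$. Therefore
\begin{equation}\label{eq:Sbound}
S\le C/z,\qquad\text{with $C$ independent of $n$ and of $z\ge1$.}
\end{equation}

\emph{Step 2: bracketing.} Fix $L\in\mathbb N$. In each component of $K$, group the cells $I_p$ with $\vt_p$ in that component into \emph{blocks} $J$ of $L$ consecutive cells. Discard the fewer than $L$ cells left over at one end. By \eqref{eq:cacc} with $K'=\partial K$, these have $\eps_n$-mass $o(1)$.

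In the flat case put $\delta_n=n^{-1}+(n^{-2}\int y'^2\dd\varpi)^{1/2}$, so that $\delta_n\to0$. Discard also the blocks with $n^{-2}\int_Jy'^2\dd\varpi>\delta_n\varrho_n(J)$. Their total $\eps_n$-mass is at most $\delta_n+\delta_n^2$.

For a retained block $J$, let $S^{\rm N}_{v,J}$ and $S^{\rm D}_{v,J}$ be the suprema of $2\operatorname{Re}\mathcal L_{v,J}-\mathcal E_{v,J}$ over $H^1(J)$ and $H^1_0(J)$. Put $S_J^*=\sum_vf(v/n)S^*_{v,J}$.

Gluing functions of $H_0^1(J)$ gives admissible functions in \eqref{eq:var}. Conversely, any $g$ in \eqref{eq:var} can be restricted to each block and to each discarded cell. By \eqref{eq:cell}, a discarded cell contributes at most $C|\chi_p(v-m)|\eps_n(I_p)$. The rest of $(0,\pi)$ contributes at most $0$. Thus
\begin{equation}\label{eq:bracket}
\sum_JS_J^{\rm D}\le S\le\sum_JS_J^{\rm N}+o(1).
\end{equation}

\emph{Step 3: a single block.} Choose a ring colatitude $\vt_J$ in each retained block. We claim that, with $C$ independent of $L$,
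\begin{equation}\label{eq:block}
\limsup_{n\to\infty}\max_J\frac{\big|S_J^*-\Phi(\vt_J)\varrho_n(J)\big|+\big|\sum_{\vt_p\in J}w_p\,y(\vt_p)^2-\varrho_n(J)\big|}{\eps_n(J)}\le\frac CL .
\end{equation}
It suffices to show that every sequence of retained blocks has a subsequence satisfying this bound. So assume $\vt_J\to\vt_*\in K$, and use the notation of Lemma \ref{lem:model} with $b=b(\vt_*)$ and $k=k(\vt_*)$.

Map $J$ affinely onto $[0,X]$. By Condition \ref{cond}(b), the scale factor is $n(1+o(1))$, and the rings of $J$, renumbered from $1$ to $L$, tend to $x_1,\dots,x_L$. Let $h_n$ be the function $y$ in the new variable, divided by $(n\eps_n(J)/\sin\vt_*)^{1/2}$. Then $\int_0^X(h_n^2+h_n'^2)\to1$. By \eqref{eq:ode},
\[
h_n''+o(1)h_n'+\big(\lambda^2-V(\mu,\vt_*)+o(1)\big)h_n=0
\]
uniformly on $[0,X]$. So $h_n$ is bounded in $H^2$, and a subsequence converges in $C^1$ to some $h$. We have $\int(h^2+h'^2)=1$ and $\varrho_n(J)/\eps_n(J)\to\|h\|^2$.

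In the oscillatory case $h=A\cos(kx+\phi)$, and $h^2+h'^2\ge\min(1,k^2)A^2$, where $k$ is bounded below on $K$. In the flat case $h$ is a constant $A$, by the choice of the retained blocks. In both cases $A^2\le C/L$.

Next we identify the values of $v$ that contribute to $S_J^*$. For rings $p,p'$ in $J$ we have $M_p/M_{p'}\to1$. So for large $n$, an equality $rM_p=r'M_{p'}$ with $|r|,|r'|\le r_0$ forces $r=r'$. Each $r$ therefore falls under one of two alternatives.
\begin{itemize}
\item If $r=0$ or the zone is periodic, $r$ gives a single $v$, to which all $L$ rings contribute. The phases $\chi_p(v-m)$ equal $e^{ibr\zeta x_p}$, up to a common unimodular factor.
\item If $r\ne0$ and the zone is graded, $r$ gives $L$ distinct values of $v$. Exactly one ring of $J$ contributes to each.
\end{itemize}
In either alternative $v/n\to\nu_r(\vt_*)$.

Rescale $g$ in the same way as $y$, and divide both functionals by $\eps_n(J)$. Then $\mathcal E_{v,J}(g)$ becomes $(1+o(1))\int_0^X(|g'|^2+\kappa^2|g|^2)$, uniformly in $g$, with $\kappa^2=z^2+V(\nu_r(\vt_*),\vt_*)$. Up to a unimodular factor, $\mathcal L_{v,J}$ converges to $g\mapsto\sum c_pg(x_p)$. Here $c$ is the vector in \eqref{eq:m2} with $\eta=br\zeta$ in the first alternative, and one of the vectors in \eqref{eq:m3} in the second. The convergence holds in the dual norm of $H^1(0,X)$, because $|g(x)-g(x')|\le|x-x'|^{1/2}\|g'\|_2$. Hence $S^*_{v,J}/\eps_n(J)\to\mathfrak s^*(c)$.

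Summing over $|r|\le r_0$ and applying Lemma \ref{lem:model}, we find
\[
S_J^*/\eps_n(J)\to\Phi(\vt_*)\|h\|^2+O(1/L),
\]
with a constant that is uniform for $\vt_*\in K$. The second term in \eqref{eq:block} is treated in the same way, using \eqref{eq:m1}. This proves \eqref{eq:block}.

The mass of $\eps_n$ is bounded. Since $\varrho(\partial K)=0$ and the discarded mass is $o(1)$, we have $\sum_J\Phi(\vt_J)\varrho_n(J)\to\int_K\Phi\dd\varrho$ and $\sum_J\varrho_n(J)\to\varrho(K)$. By \eqref{eq:cell}, the discarded cells contribute $o(1)$ to $\tau^K(\ell,m)$. Now \eqref{eq:goal} follows from \eqref{eq:bracket} and \eqref{eq:block}, letting $n\to\infty$ and then $L\to\infty$.

\emph{Step 4: inversion of the transform.} The number $S$ is the integral of $(z^2+t^2)^{-1}$ against the measure
\[
\sum_{u,v}f(v/n)|\tau^K(u,v)|^2\,\delta_{t_u}.
\]
By \eqref{eq:Sbound} with $z=R$, this measure gives mass at most $CR$ to $[0,R]$, for every $R\ge1$. So these measures are vaguely precompact, and $(z^2+t^2)^{-1}$ is uniformly integrable against them. By \eqref{eq:goal}, every limit point has the transform $\int_K\Phi\dd\varrho$ for all $z\ge1$.

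A measure is determined by its Stieltjes transform on a half-line. Also $|t_u-u/n|\le1/(2n)$, and products of functions of one variable span a dense subspace of $C_c([0,\infty)\times\R)$. We conclude that \eqref{eq:law} holds for compactly supported $F$, with $\tau^K$ in place of $\tau$ and with $\varrho$ restricted to $K$.

\emph{Step 5: removal of the truncations.} By \eqref{eq:sieve} and \eqref{eq:cacc},
\[
\limsup_{n\to\infty}\sum_{u\le Rn}\sum_v|\tau(u,v)-\tau^K(u,v)|^2\le CR^2\big(1-\varrho(K)\big),
\]
with $C$ independent of $K$. The corresponding sums of $|\tau|^2$ and of $|\tau^K|^2$ are at most $CR^2$. Let $K$ increase to $\mathcal O$. Cauchy--Schwarz on the left of \eqref{eq:law} and monotone convergence on the right prove it for compactly supported $F\ge0$, hence for all compactly supported $F$. In the same way, \eqref{eq:cell}, \eqref{eq:cacc} and \eqref{eq:goal} give $\tau(\ell,m)\to1$.

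Finally, summing \eqref{eq:sieve} over dyadic ranges gives, for $\alpha>2$ and $R\geq1$,
\begin{equation}\label{eq:tail}
\sum_{u>Rn}\sum_v|\tau(u,v)|^2(u/n)^{-\alpha}\le CR^{2-\alpha},
\end{equation}
uniformly in $n$ and $m$. The same bound passes to $\Lambda$, and \eqref{eq:law} extends to the stated class of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:strong}]
Note that $2n$ is an integer, and put $u=2jn+d$. Darboux's formula \cite[Theorem 8.21.8]{Sz} gives, locally uniformly in $(0,\pi)$,
\[
\sqrt{\sin\vt}\;y_{u,m}(\vt)=\pm\sqrt{2/\pi}\,\cos\big((u+\tfrac12)\vt-\tfrac\pi2|m+s|-\tfrac\pi4\big)+o(1),
\]
with a sign independent of $\vt$. By \eqref{eq:nodes},
\[
(u+\tfrac12)\vt_p\equiv(d+\tfrac12)\vt_p+2\pi jc+o(1)\pmod{2\pi}.
\]
So for $K=[\delta,\pi-\delta]$, the number $\pm\tau^K(u,m)$ differs by $o(1)$ from a Riemann sum for the part over $K$ of the integral defining $A_j(d)$. By \eqref{eq:sieve} and \eqref{eq:cacc}, $\limsup_n|\tau(u,m)-\tau^K(u,m)|$ tends to $0$ with $\delta$. This proves the first limit.

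Let $\phi=2\pi jc-\frac\pi2|m+s|-\frac\pi4$, and define $g(\pm\vt)=e^{\pm i\phi}\sqrt{\sin\vt}\,y(\vt)$ for $0<\vt<\pi$. Then
\[
A_j(d)=(2\pi)^{-1/2}\int_{-\pi}^\pi g(\vt)e^{i(d+1/2)\vt}\dd\vt ,
\]
and Parseval's identity gives $\sum_dA_j(d)^2=\int|g|^2=2$.

Theorem \ref{th:main} applies with $\lambda=\mu=\sigma=0$, so that $U_{j,r}=\beta_{j,r}$. The measure $\varrho$ has a density, and $\beta_{j,r}$ is at most two-to-one when $r\ne0$. Hence the only atoms of $\Lambda$ are $(0,0)$, with mass $1$, and the points $(2j,0)$ for $j\ge1$, each with mass $2$.

By \eqref{eq:law}, finitely many distinct entries whose rescaled locations tend to one point have, asymptotically, total squared modulus at most the mass of $\Lambda$ at that point. The atom at the origin is exhausted by the diagonal entry. The atom at $(2j,0)$ is exhausted by the entries $(2jn+d,m)$ with $|d|\le d_0$, up to an error that vanishes as $d_0\to\infty$. The sequence $(u_n,v_n)$ eventually avoids these entries. So $\tau(u_n,v_n)\to0$ along every subsequence on which $(u_n,v_n)/n$ converges, which proves the last assertion.
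\end{proof}

\subsection{The aliased spectra}
To separate $E$ from $B$ we need the correlation between $\tau_s$ and $\tau_{-s}$. Let $\Omega$ be the sum, over all $(j,r)\in\Z^2$, of the images of $\frac12\varpi$ under $\beta_{j,r}$.

\begin{lemma}\label{lem:avg}
Under the assumptions of Theorem \ref{th:power}, let $s'\in\{s,-s\}$, $d=s-s'$ and $F\in C_c(0,\infty)$. Then, with $Z=\lambda+\beta e^{i\psi}$,
\begin{multline*}
\frac1{2\ell+1}\sum_{m,u,v}\overline{\tau_s(\ell,m;u,v)}\,\tau_{s'}(\ell,m;u,v)\,F\Big(\frac un\Big)\\
\longrightarrow\frac1{2\pi}\int\!\!\int_0^{2\pi}F(|Z|)\cos(d\arg Z)\dd\psi\;\Omega(\mathrm d\beta).
\end{multline*}
\end{lemma}

\begin{proof}
Choose $R>\lambda+1$ with $\operatorname{supp}F\subset(0,R-\lambda-1)$. Let $\omega$ be the real spherical polynomial of degree at most $Rn$ such that $\int\omega g=\mathcal Q(g)$ for all polynomials $g$ of degree at most $Rn$. Its harmonic coefficients satisfy $|\omega_{u,v}|^2=4\pi|\tau_0(0,0;u,v)|^2$. Put
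\[
\Omega_n=\frac1{4\pi}\sum_{u\le Rn}\sum_v|\omega_{u,v}|^2\,\delta_{u/n}.
\]
By \eqref{eq:sieve}, $\Omega_n$ has bounded mass. By Theorem \ref{th:main} for the constant scalar harmonic, $\Omega_n\to\Omega$ vaguely on $[0,R)$.

Put $g_m=\omega Y_{\ell,m;s}$ and $\tilde g_m=\omega Y_{\ell,m;s'}$. These have degree at most $2Rn$. By \eqref{eq:add}, the averages over $m$ of their squared norms are bounded. For $u+\ell\le Rn$, their coefficients at $(u,v)$ are $\overline{\tau_s(\ell,m;u,v)}$ and $\overline{\tau_{s'}(\ell,m;u,v)}$.

Given $\delta>0$, choose a polynomial $P$ with $|F(t)-t^dP(t^2)|\le\delta$ on $[0,2R]$. Put
\[
D_+=\eth/n,\qquad D_-=-\bar\eth/n,\qquad\mathcal D=D_-^d\,P(D_-D_+).
\]
By \eqref{eq:eth}, $\mathcal DY_{u,v;s}=(t^dP(t^2)+o(1))Y_{u,v;s'}$ with $t=u/n$, uniformly for $u\le2Rn$. So the left side in the lemma equals
\[
\frac1{2\ell+1}\sum_m\langle\mathcal Dg_m,\tilde g_m\rangle+O(\delta)+o(1).
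\]

Expand $\mathcal Dg_m$ by the Leibniz rule. In each term one word in $D_\pm$ acts on $Y_{\ell,m;s}$ and another acts on $\omega$. By \eqref{eq:add}, the average over $m$ vanishes unless the first word changes the spin from $s$ to $s'$. Equivalently, the second word must contain as many letters $D_+$ as $D_-$. If the two words have lengths $q$ and $2q'$, then by \eqref{eq:eth} the term contributes $\lambda^q\int\beta^{2q'}\Omega_n(\mathrm d\beta)+o(1)$.

The same terms arise on replacing $D_\pm$ by $\lambda+\beta e^{\pm i\psi}$ and averaging over $\psi$. Therefore
\[
\frac1{2\ell+1}\sum_m\langle\mathcal Dg_m,\tilde g_m\rangle=\frac1{2\pi}\int\!\!\int_0^{2\pi}\overline Z^{\,d}P(|Z|^2)\dd\psi\;\Omega_n(\mathrm d\beta)+o(1).
\]
The integrand is within $\delta$ of $F(|Z|)e^{-id\arg Z}$. This last function is continuous and vanishes for $\beta\ge R-1$. The term with $\sin(d\arg Z)$ is odd in $\psi$ and integrates to zero. Let $n\to\infty$ and then $\delta\to0$.
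\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
We first show that
\begin{equation}\label{eq:exact}
\tau_{\pm s}(\ell,m;u,v)=\delta_{\ell,u}\delta_{m,v}\qquad\text{if }\ell+u<\min(n,M).
\end{equation}
If $v\ne m$, then $0<|v-m|<M$ and every $\chi_p(v-m)$ vanishes. If $v=m$, then $y_{\ell,m}y_{u,m}$ is a polynomial in $\cos\vt$ of degree $\ell+u<n$, and it is integrated exactly.

Put $\delta=(\min(1,\gamma)-\lambda)/2$. By \eqref{eq:exact}, for large $n$ all aliases have $u\ge\delta n$. In that range, uniformly,
\[
n^\alpha C_{u,E}=(G_E+o(1))(u/n)^{-\alpha},\qquad n^\alpha C_{u,B}=(G_B+o(1))(u/n)^{-\alpha}.
\]
Let $F$ be continuous, with $F(t)=t^{-\alpha}$ for $t\ge\delta$ and $F=0$ near $0$. By the triangle inequality, for $(j,r)\ne(0,0)$ both $|Z|$ and, $\varrho$-almost everywhere, $U_{j,r}$ are at least $\min(2,\gamma)-\lambda>\delta$.

The diagonal entries $\tau_{\pm s}(\ell,m;\ell,m)$ tend to $1$ uniformly in $m$. For spin $s$ this follows from Theorem \ref{th:main} and Remark \ref{rem:hyp} by passing to subsequences. For spin $-s$ it follows by conjugation. If $\lambda>0$, then $C_\ell=O(n^{-\alpha})$. If $\lambda=0$, the diagonal entries equal $1$ for large $n$, by \eqref{eq:exact}. In both cases, the term $(u,v)=(\ell,m)$ contributes $o(n^{-\alpha})$ to the error in (a) and to the biases in (b).

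(a) Since the coefficients are uncorrelated, the preceding observations and \eqref{eq:tail} give
\[
n^\alpha\,\Ex|\tilde a_{\ell,m;s}-a_{\ell,m;s}|^2=G\sum_{(u,v)\ne(\ell,m)}|\tau(u,v)|^2F(u/n)+o(1).
\]
Apply Theorem \ref{th:main}. The omitted diagonal term tends to $F(\lambda)$. This is exactly the contribution of $(j,r)=(0,0)$, since $U_{0,0}=\lambda$ almost everywhere for $\varrho$. The remaining terms give (a).

(b) Put $\tau^\pm=\frac12(\tau_s\pm\tau_{-s})$, all entries being taken at $(\ell,m;u,v)$. By \eqref{eq:alias},
\[
\tilde a_{\ell,m;E}=\sum_{u,v}(\tau^+a_{u,v;E}+i\tau^-a_{u,v;B}),\qquad
\tilde a_{\ell,m;B}=\sum_{u,v}(\tau^+a_{u,v;B}-i\tau^-a_{u,v;E}).
\]
Hence
\[
n^\alpha(\tilde C_{\ell,B}-C_{\ell,B})=\frac1{2\ell+1}\sum_m\sum_{(u,v)\ne(\ell,m)}\big(G_B|\tau^+|^2+G_E|\tau^-|^2\big)F(u/n)+o(1),
\]
and the same holds with $E$ and $B$ exchanged.

We have $4|\tau^\pm|^2=|\tau_s|^2+|\tau_{-s}|^2\pm2\operatorname{Re}(\overline{\tau_s}\tau_{-s})$. By conjugation, $\sum_{m,v}|\tau_{-s}|^2=\sum_{m,v}|\tau_s|^2$ for each $u$. By \eqref{eq:tail} and Cauchy--Schwarz, Lemma \ref{lem:avg} extends to the present $F$. It yields
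\[
\frac1{2\ell+1}\sum_{m,u,v}|\tau^\pm|^2F(u/n)\to\frac1{2\pi}\int\!\!\int_0^{2\pi}F(|Z|)\,\frac{1\pm\cos(2s\arg Z)}2\dd\psi\;\Omega(\mathrm d\beta).
\]
The diagonal terms tend to $F(\lambda)$ for $\tau^+$ and to $0$ for $\tau^-$. These are the contributions of the unit atom of $\Omega$ at $\beta=0$, that is, of $(j,r)=(0,0)$. Subtracting them proves (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bunn} Bunn, E. F., Zaldarriaga, M., Tegmark, M., de Oliveira-Costa, A.: E/B decomposition of finite pixelized CMB maps. \emph{Phys. Rev. D} 67, 023501 (2003)
\bibitem{Ch} Chawla, M. M.: Asymptotic Gauss quadrature errors as Fourier coefficients of the integrand. \emph{J. Austral. Math. Soc.} 12 (1971)
\bibitem{DH} Driscoll, J. R., Healy, D. M.: Computing Fourier transforms and convolutions on the 2-sphere. \emph{Adv. Appl. Math.} 15, 202--250 (1994)
\bibitem{D} Durastanti, C.: Aliasing effects for samples of spin random fields on the sphere. \emph{arXiv:2408.17078} (2024)
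\bibitem{DM} Durastanti, C., Mari, F.: Aliasing in spherical needlet analysis. \emph{arXiv:2612.40907} (2026)
\bibitem{DP} Durastanti, C., Patschkowski, T.: Aliasing effects for random fields over spheres of arbitrary dimension. \emph{Electron. J. Stat.} 13, 3297--3335 (2019)
\bibitem{Ga} Gallagher, P. X.: The large sieve. \emph{Mathematika} 14, 14--20 (1967)
\bibitem{Go} Goldberg, J. N., Macfarlane, A. J., Newman, E. T., Rohrlich, F., Sudarshan, E. C. G.: Spin-$s$ spherical harmonics and $\eth$. \emph{J. Math. Phys.} 8, 2155 (1967)
\bibitem{Gor} G\'orski, K. M., et al.: HEALPix: a framework for high-resolution discretization and fast analysis of data distributed on the sphere. \emph{Astrophys. J.} 622, 759--771 (2005)
\bibitem{HT} Hall, A., Tessore, N.: Pixelization effects in cosmic shear angular power spectra. \emph{arXiv:2501.08718} (2025)
\bibitem{Hi} Hivon, E., et al.: MASTER of the cosmic microwave background anisotropy power spectrum. \emph{Astrophys. J.} 567, 2--17 (2002)
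\bibitem{HU} Hotta, D., Ujiie, M.: A nestable, multigrid-friendly grid on a sphere for global spectral models based on Clenshaw--Curtis quadrature. \emph{arXiv:1711.11296} (2017)
\bibitem{LN} Li, T.-H., North, G. R.: Aliasing effects and sampling theorems of spherical random fields when sampled on a finite grid. \emph{Ann. Inst. Statist. Math.} 49, 341--354 (1997)
\bibitem{MP} Marinucci, D., Peccati, G.: \emph{Random Fields on the Sphere}. Cambridge University Press (2011)
\bibitem{NPW} Narcowich, F. J., Petrushev, P., Ward, J. D.: Localized tight frames on spheres. \emph{SIAM J. Math. Anal.} 38, 574--594 (2006)
\bibitem{Ne} Nevai, P.: \emph{Orthogonal Polynomials}. Mem. Amer. Math. Soc. 213 (1979)
\bibitem{RS} Reed, M., Simon, B.: \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}. Academic Press (1978)
\bibitem{St} Stefanov, P.: Semiclassical sampling and discretization of certain linear inverse problems. \emph{arXiv:1811.01240} (2018)
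\bibitem{Sz} Szeg\H{o}, G.: \emph{Orthogonal Polynomials}, 4th edition. Amer. Math. Soc. (1975)
\bibitem{Tr} Trefethen, L. N.: Is Gauss quadrature better than Clenshaw--Curtis? \emph{SIAM Rev.} 50, 67--87 (2008)
\bibitem{VMK} Varshalovich, D. A., Moskalev, A. N., Khersonskii, V. K.: \emph{Quantum Theory of Angular Momentum}. World Scientific (1988)
\end{thebibliography}

\end{document}
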